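# On Optimal Designs for the Location of Maximum under Arbitrary and Unknown Priors

Claude

*Autonomous unpublished manuscript*

A prior distribution of the location of the maximum of a regression function can be used to place the design points. We determine, up to constant factors, how much it can shorten a confidence interval whose coverage does not rely on the prior. The errors are Gaussian, and the regression function has known Hölder smoothness $\beta>2$ and a single nondegenerate peak. For every prior and every sample size $n$, we prove a lower bound over all non-sequential designs and give a design density that attains it. The upper exponent of the resulting rate is determined by the multifractal spectrum of the prior. If the prior is known only through $N$ past locations, we find the order of the unavoidable worst-case loss. For $\beta=3$ on an interval, the loss in expected length can be kept bounded if and only if $N$ is at least of order $n^{4/21}$.

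*Key words and phrases.* Location of maximum, optimal design, honest confidence interval, lower bound, singular prior

## 1. Introduction

We observe $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, with design points in $X=[0,1]^d$ and independent $N(0,\sigma^2)$ errors. The design is non-sequential: its points may be repeated or random, but they are chosen before any response is seen. We want a short confidence interval, or a small box if $d>1$, for the point $\theta=\theta(m)$ at which $m$ is largest.

For $d=1$, Hlávka [7] proposed to choose the design from a prior density $a(.)$ of $\theta$, obtained for instance from earlier experiments. He considered the Gasser–Müller estimator with a given bandwidth and a fixed, positive, Hölder continuous $a(.)$. The design density proportional to $a^{2/3}$ then minimizes the expected length of the asymptotic confidence interval. The density proportional to $a^{1/2}$ minimizes the expected asymptotic variance, which is a multiple of the squared length. Both gain a constant factor over the uniform design.

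We ask how large the gain can be when the design, the interval and the prior are unrestricted, and how many earlier experiments are needed to obtain it. For functions of known smoothness $\beta>2$ with a single nondegenerate peak, we answer both questions up to constants that depend neither on the prior nor on the sample sizes. Depending on the prior, the best expected length ranges from order $n^{-(\beta-1)/(2\beta+d)}$ down to order $n^{-(\beta-1)/(2\beta)}$.

Section 2 bounds the size of a confidence set at a given location. Section 3 contains the optimal design for an arbitrary prior (Theorem 1), its rate (Theorem 2), and the cost of not knowing the prior (Theorem 3). The examples in Section 4 include priors, depending on $n$, for which every power of the prior density loses a power of $n$. Section 5 summarizes the results and their limits.

## 2. Confidence sets for the location of maximum

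Let $|\cdot|$ be the maximum norm and $B(x,h)$ the closed ball in this norm. Fix $\beta>2$, $L,\kappa,\sigma,p>0$ and $\alpha\in(0,1/2)$, and put $\nu=\lceil\beta\rceil-1$. The class $\mathcal M$ consists of the functions $m$ on $X$ with the following two properties.

**(A1)** The function $m$ is $\nu$ times continuously differentiable, and each partial derivative $g$ of order $\nu$ satisfies $|g(x)-g(y)|\le L|x-y|^{\beta-\nu}$.

**(A2)** There is $\theta=\theta(m)\in X$ such that $\nabla m(\theta)=0$ and $(\theta-x)^\top\nabla m(x)\ge\kappa|x-\theta|^2$ for all $x\in X$.

By (A2), $\theta$ is the only maximizer and the only critical point of $m$. The class contains the parabolas $m_\theta(x)=-\kappa\|x-\theta\|_2^2$.

A *procedure* $\Pi$ is a non-sequential design of size $n$ together with a closed box $\hat\Theta\subset X$, computed from the data, such that

$$P_m\{\theta(m)\in\hat\Theta\}\ge1-\alpha\quad\text{for all }m\in\mathcal M. \tag{1}$$

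Using boxes is no restriction, since a set and its bounding box have the same diameter. For a Borel probability measure $A$ on $X$, let

$$R(\Pi,A)=\int\sup_{m\in\mathcal M:\ \theta(m)=\theta}E_m(\operatorname{diam}\hat\Theta)^p\,dA(\theta),\qquad R_n(A)=\inf_\Pi R(\Pi,A),$$

with outer integrals where necessary. The two criteria of [7] correspond to $p=1$ and $p=2$. Our lower bounds are proved for the smaller quantity

$$R^0(\Pi,A)=\int E_{m_\theta}(\operatorname{diam}\hat\Theta)^p\,dA(\theta),$$

so they do not depend on the supremum in the definition of $R$.

Throughout,

$$q=p(\beta-1),\qquad h_n=n^{-1/(2\beta+d)},\qquad u_n=h_n^q,\qquad l_n=n^{-q/(2\beta)}.$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,\beta,L,\kappa,\sigma,\alpha,p$ unless we say otherwise.

The first lemma is a two-point argument of the kind used by Low [10].

**Lemma 1** *Let $\theta\in X$, $0<h\le1$ and $K>0$. If the design of a procedure satisfies*

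$$E\sum_{i:\,|x_i-\theta|\le h}\frac{|x_i-\theta|^2}{h^2}\le Kh^{-2\beta}, \tag{2}$$

*then $E_{m_\theta}(\operatorname{diam}\hat\Theta)^p\ge c_Kh^q$. In particular, this holds if $B(\theta,h)$ contains on average at most $Kh^{-2\beta}$ design points.*

*Proof.* Fix an infinitely differentiable $\varphi$ with $|\varphi(u)|\le|u|$, $\varphi(u)=u_1$ for $|u|\le1/2$, and $\varphi(u)=0$ for $|u|\ge1$. Let

$$g(x)=\pm\tau h^\beta\varphi\{(x-\theta)/h\},\qquad \theta'=\theta\pm\frac{\tau h^{\beta-1}}{2\kappa}e_1,$$

where $0<\tau\le\kappa$ and the sign is chosen so that $\theta\pm e_1/2\in X$. Then $\theta'\in X$, $|\theta'-\theta|\le h/2$, and $m=m_\theta+g$ satisfies $\nabla m(\theta')=0$.

The derivatives of $m$ of order $\nu\ge2$ have Hölder constant at most $C\tau$, and the Hessian of $g$ has norm at most $C\tau$. For small $\tau$, therefore, (A1) holds and all eigenvalues of the Hessian of $m$ are at most $-\kappa$. Thus $m\in\mathcal M$ and $\theta(m)=\theta'$.

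The Kullback–Leibler divergence between the laws of the data under $m_\theta$ and $m$ is $E\sum_i g(x_i)^2/(2\sigma^2)\le\tau^2K/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $(1-2\alpha)/2$ if $\tau$ is small in terms of $K$. Applying (1) to both functions gives $P_{m_\theta}(\theta,\theta'\in\hat\Theta)\ge(1-2\alpha)/2$. On this event the diameter is at least $\tau h^{\beta-1}/(2\kappa)$. □

### 2.1 Designs generated by a local bandwidth

A *bandwidth function* is a positive function $h$ on $X$ with $|h(x)-h(y)|\le|x-y|$. Let $\mathcal D_j$ be the partition of $X$ into dyadic cubes of side $2^{-j}$, and write $s_I$ for the side of a cube $I$. We need versions of the Whitney and Vitali covering arguments.

**Lemma 2** *Let $h\le1$ be a bandwidth function and $S=\int_Xh^{-2\beta-d}dx$.*

(1) *There is a finite partition $\mathcal P(h)$ of $X$ into dyadic cubes such that $2s_I\le h\le6s_I$ on each $I\in\mathcal P(h)$. Moreover, $\sum_Is_I^{-2\beta}\le CS$ and $\min h\ge cS^{-1/(2\beta)}$.*

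(2) *There are finitely many points $z_k\in X$ such that the balls $B(z_k,2h(z_k))$ are disjoint and $S\le K_0\sum_kh(z_k)^{-2\beta}$, where $K_0$ depends only on $d$ and $\beta$.*

*Proof.* For the first part, take the maximal dyadic cubes with $2s_I\le\inf_Ih$. They form a finite partition because $\min h>0$, and $X$ is not one of them. The parent of $I$ contains a point where $h<4s_I$, so $h\le6s_I$ on $I$. Hence $\int_Ih^{-2\beta-d}dx\ge cs_I^{-2\beta}$, which gives the remaining two bounds.

For the second part, let $z_k$ minimize $h$ over the compact set

$$\{x\in X:\ |x-z_j|\ge5h(x)\text{ for all }j<k\},$$

as long as this set is nonempty. The values $h(z_k)$ are nondecreasing, so the balls are disjoint and the process stops. Given $x$, take the first $k$ with $|x-z_k|<5h(x)$. Then $x$ was eligible at step $k$, so $h(x)\ge\max\{h(z_k),|x-z_k|/5\}$. The integral over $\mathbb R^d$ of this maximum raised to the power $-2\beta-d$ equals $K_0h(z_k)^{-2\beta}$. Summing over $k$ completes the proof. □

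**Lemma 3** *Let $h$ be a bandwidth function with $\int_Xh^{-2\beta-d}dx\le Kn$, and put $\bar h=\min(h,h_n)$. Draw the design points independently from the density $f\propto\bar h^{-2\beta-d}$. Then there is a box satisfying (1) such that*

$$E_m(\operatorname{diam}\hat\Theta)^p\le C_K\,\bar h(\theta(m))^q\quad\text{for all }m\in\mathcal M.$$

*For $d=1$, the same holds for the design formed by equally spaced quantiles of $f$, as in [7].*

*Proof.* Constants in this proof may depend on $K$. We have $\int\bar h^{-2\beta-d}dx\le(K+1)n$, and so $nf\ge c\bar h^{-2\beta-d}$. By Lemma 2, the partition $\mathcal P(\bar h)$ has at most $Cn$ cells, and $\bar h^q\ge cl_n$.

*The design.* Consider the polynomials $P$ of degree at most $\nu$ in each variable, and let $\|P\|$ be the Euclidean norm of the coefficients. Interpolation by such polynomials on a product grid of $(\nu+1)^d$ points is unique. By continuity, there are disjoint small cubes $U_k\subset(0,1)^d$ around the grid points such that

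$$\sum_kP(t_k)^2\ge c\|P\|^2\quad\text{for every choice of }t_k\in U_k. \tag{3}$$

Rescale these cubes into each cell $I$. Each copy receives on average at least $2c_0s_I^{-2\beta}$ design points, for some $c_0>0$. Let $G$ be the event that, in every cell $I$, each copy receives at least $n_I=\lceil c_0s_I^{-2\beta}\rceil$ points. Chernoff's bound gives

$$P(G^c)\le Cn\exp(-ch_n^{-2\beta})\le Cl_n.$$

For the quantile design, an interval $U$ receives at least $(n-1)\int_Uf-1$ points. Then $G$ holds once $n$ exceeds a constant, so again $P(G^c)\le Cl_n$. On $G^c$ we set $\hat\Theta=X$.

*The box.* Condition on a design in $G$. In each cell $I$, fit a polynomial $\hat m_I$ of the above type by least squares, using exactly $n_I$ points from each copy. In rescaled coordinates, (3) shows that the smallest eigenvalue of the Gram matrix is at least $cn_I$.

The Taylor polynomial of $m$ of degree $\nu$ at the centre of $I$ approximates $m$ on $I$ within $Cs_I^\beta$, and its gradient approximates $\nabla m$ within $Cs_I^{\beta-1}$. The rescaled coefficients of $\hat m_I$ therefore differ from those of the Taylor polynomial by a vector of norm at most $Cs_I^\beta$, plus a centred Gaussian vector whose covariance has norm at most $C/n_I\le Cs_I^{2\beta}$. It follows that

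$$Z_I=s_I^{1-\beta}\sup_I|\nabla\hat m_I-\nabla m|\quad\text{satisfies}\quad P(Z_I>t)\le Ce^{-ct^2},\qquad t>0.$$

Choose $z$ so that this bound is at most $\alpha$ for $t=z$, and let

$$H=\bigcup_I\{x\in I:\ |\nabla\hat m_I(x)|\le zs_I^{\beta-1}\}.$$

Let $\hat\Theta$ be the bounding box of $H$, or a single point if $H$ is empty. Since $\nabla m(\theta)=0$, the tail bound for the cell containing $\theta$ proves (1).

*The diameter.* By (A2), every $x\in H\cap I$ satisfies

$$|x-\theta|\le(d/\kappa)(z+Z_I)s_I^{\beta-1}. \tag{4}$$

The cells meeting $B(\theta,\bar h(\theta)/2)$ have sides between $\bar h(\theta)/12$ and $\bar h(\theta)$, so there are at most $C$ of them. By (4), they contribute at most $C\bar h(\theta)^q$ to $E\sup_{x\in H}|x-\theta|^p$.

For $x$ in any other cell $I$, we have $2s_I\le\bar h(x)\le3|x-\theta|$. By (4), such a cell meets $H$ only if $z+Z_I\ge cs_I^{2-\beta}\ge ch_n^{2-\beta}$. Because $\beta>2$, the probability that this happens for some cell is at most $Cn\exp(-ch_n^{4-2\beta})\le Cl_n$. The diameter never exceeds one and $l_n\le C\bar h(\theta)^q$, so the assertion follows. □

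Lemma 1 with $h=n^{-1/(2\beta)}$ and Lemma 3 with $h\equiv h_n$ give

$$cl_n\le R_n(A)\le Cu_n\quad\text{for every }A. \tag{5}$$

We will also use priors that give total mass $\mu$ to a set $F$ of $k$ points and the remaining mass to one point $y_0$. The bandwidth function

$$h(x)=\min\{|x-y_0|+n^{-1/(2\beta)},\ \operatorname{dist}(x,F)+(k/n)^{1/(2\beta)}\}$$

satisfies $\int h^{-2\beta-d}dx\le Cn$. For such priors, Lemma 3 yields

$$R_n(A)\le C\{l_n+\mu(k/n)^{q/(2\beta)}\}. \tag{6}$$

## 3. Optimal distribution of design points for a general prior

Optimal design densities for estimating a whole curve were derived by Müller [11] and by Cheng, Hall and Titterington [4]. Hlávka treated the location of maximum [7], using the limit theory of [12], and zeros of a regression function and its derivatives [8]. These papers optimize an asymptotic expression for a particular smoother.

For the location of maximum, the minimax rates $n^{-(\beta-1)/(2\beta+d)}$ for fixed designs and $n^{-(\beta-1)/(2\beta)}$ for sequential designs are well established; see [1, 3, 13, 15]. They correspond to the two ends of (5). Confidence sets under a given design are constructed in [2, 15]. We are not aware of earlier results that locate an arbitrary prior within (5), or that determine the cost of learning the design from past locations.

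### 3.1 Optimal design for a known prior

For $0<\lambda\le1$, define

$$b_\lambda(x)=\min\{b>0:\ b^{2\beta+q}A(B(x,b))\ge\lambda\},\qquad S(\lambda)=\int_Xb_\lambda(x)^{-2\beta-d}dx. \tag{7}$$

Similar balance equations, with the design measure in place of $A$ and a different exponent, describe local rates under a given design [5, 14].

The minimum in (7) exists by right continuity, and $\lambda^{1/(2\beta+q)}\le b_\lambda\le1$. Since $B(x,b)\subset B(y,b+|x-y|)$, each $b_\lambda$ is a bandwidth function. For $\lambda\le\lambda'$ we have

$$b_\lambda\le b_{\lambda'}\le(\lambda'/\lambda)^{1/(2\beta+q)}b_\lambda,$$

so $S$ is continuous and nonincreasing, with $S(1)=1$. As $\lambda\to0$, $b_\lambda$ tends to zero on the support of $A$, and Lemma 2(1) gives $S(\lambda)\to\infty$. Let $\lambda_n$ be the largest solution of $S(\lambda)=n$.

Denote by $\Pi_A$ the procedure of Lemma 3 with $h=b_{\lambda_n}$. Its design density is

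$$f_A(x)\propto\max\{b_{\lambda_n}(x)^{-2\beta-d},\,n\}. \tag{8}$$

**Theorem 1** *In the Gaussian model with the class (A1)–(A2), for every prior $A$ and every $n\ge1$,*

$$c\,n\lambda_n\le\inf_\Pi R^0(\Pi,A)\le R_n(A)\le R(\Pi_A,A)\le C\,n\lambda_n.$$

*The constants do not depend on $A$ or $n$. Moreover, $\Pi_A$ satisfies $E_m(\operatorname{diam}\hat\Theta)^p\le Cu_n$ for every $m\in\mathcal M$.*

*Proof.* Write $b=b_{\lambda_n}$. If $x\in I\in\mathcal P(b)$, then $I\subset B(x,s_I)$ and $s_I<b(x)$. By (7), $s_I^{2\beta+q}A(I)<\lambda_n$. Lemma 2(1) now gives

$$\int b^q\,dA\le6^q\sum_{I\in\mathcal P(b)}A(I)s_I^q\le6^q\lambda_n\sum_{I\in\mathcal P(b)}s_I^{-2\beta}\le Cn\lambda_n. \tag{9}$$

Both upper bounds follow from Lemma 3.

For the lower bound, take the points $z_k$ of Lemma 2(2) for $b$, and put $b_k=b(z_k)$. Then $\sum_kb_k^{-2\beta}\ge n/K_0$. Given any procedure, call $k$ *sparse* if $B(z_k,2b_k)$ contains on average at most $2K_0b_k^{-2\beta}$ design points. These balls are disjoint, so the sum of $b_k^{-2\beta}$ over the other indices is at most $n/(2K_0)$. The sum over the sparse indices is therefore at least $n/(2K_0)$.

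If $k$ is sparse and $\theta\in B(z_k,b_k)\cap X$, Lemma 1 applies with $h=b_k$ and $K=2K_0$. Using (7) again,

$$R^0(\Pi,A)\ge c\sum_{k\text{ sparse}}b_k^qA(B(z_k,b_k))\ge c\lambda_n\sum_{k\text{ sparse}}b_k^{-2\beta}\ge\frac{c\,n\lambda_n}{2K_0}.\qquad\square$$

For the uniform prior $U$, we have $b^d\le U(B(x,b))\le(2b)^d$ when $b\le1$. Thus $b_\lambda\asymp\lambda^{1/(2\beta+q+d)}$, and

$$\inf_\Pi R^0(\Pi,U)\asymp u_n. \tag{10}$$

To compare (8) with [7], suppose that $A$ has a density. Let $\tilde a(x)=A(B(x,b(x)))/\{2b(x)\}^d$ be its local average, with $b=b_{\lambda_n}$. Equality holds in the condition in (7), so

$$b(x)^{-2\beta-d}\propto\tilde a(x)^{(2\beta+d)/(2\beta+d+q)}.$$

Apart from its uniform floor, (8) is thus a power of the prior after smoothing with a variable bandwidth. As $\beta\to\infty$, the exponent tends to $2/3$ for $p=1$ and to $1/2$ for $p=2$.

### 3.2 Rate of convergence for a fixed prior

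The multifractal spectrum of $A$, in its $L^r$ form, is

$$T(r)=\limsup_{j\to\infty}\frac1j\log_2\sum_{I\in\mathcal D_j}A(I)^r,\qquad0<r<1.$$

It is convex and nonincreasing, with $0\le T(r)\le d(1-r)$. In particular it is continuous, and the equation

$$T(r)=(2\beta+q)r-2\beta \tag{11}$$

has a unique root $r_A$, which lies between $2\beta/(2\beta+q)$ and $(2\beta+d)/(2\beta+d+q)$. The idea of reading a rate from the intersection of $T$ with a line comes from quantization theory; see Kesseböhmer, Niemann and Zhu [9]. There every cell has unit cost. Here a cell of side $s$ costs $s^{-2\beta}$ observations, which changes the line.

**Theorem 2** *In the setting of Theorem 1, every fixed prior $A$ satisfies*

$$\limsup_{n\to\infty}\frac{\log R_n(A)}{\log n}=1-\frac1{r_A}.$$

*Proof.* For a dyadic cube put $w(I)=A(I)s_I^{2\beta+q}$. Take the points $z_k$ of Lemma 2(2) for $b_\lambda$, and let $b_k=b_\lambda(z_k)$. The ball $B(z_k,b_k)$ meets at most $5^d$ dyadic cubes with side in $(b_k/2,b_k]$. By (7), one of them, $I_k$, has $w(I_k)\ge c\lambda$. The cubes $I_k\subset B(z_k,2b_k)$ are disjoint, and for $0<r<1$,

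$$S(\lambda)\le K_0\sum_ks_{I_k}^{-2\beta}\le C\lambda^{-r}\sum_kw(I_k)^rs_{I_k}^{-2\beta}. \tag{12}$$

Conversely, $w(I)\ge\lambda$ implies $b_\lambda\le s_I$ on $I$. Hence every disjoint family $\mathcal F$ of dyadic cubes satisfies

$$\sum_{I\in\mathcal F:\ w(I)\ge\lambda}s_I^{-2\beta}\le S(\lambda). \tag{13}$$

Let

$$W_j(r)=\sum_{I\in\mathcal D_j}w(I)^rs_I^{-2\beta}=2^{-j\{(2\beta+q)r-2\beta\}}\sum_{I\in\mathcal D_j}A(I)^r.$$

If $r_A<r<1$, then $\sum_jW_j(r)<\infty$. By (12), $\lambda_n=O(n^{-1/r})$. Theorem 1 shows that the upper limit is at most $1-1/r_A$.

Suppose that it is smaller. Then $\lambda_n=O(n^{-1/r'})$ for some $0<r'<r_A$. Since $S$ is monotone and $S(\lambda_n)=n$, this implies $S(\lambda)=O(\lambda^{-r'})$. For $r'<r<r_A$, writing $w^r=\int_0^wr\lambda^{r-1}d\lambda$ and using (13) gives

$$W_j(r)\le\int_0^1r\lambda^{r-1}S(\lambda)\,d\lambda<\infty$$

uniformly in $j$. Thus $T(r)\le(2\beta+q)r-2\beta$, which contradicts $r<r_A$. □

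### 3.3 Optimal design from past experiments

Now suppose that $A$ is unknown, and that we have locations $\theta_1,\dots,\theta_N$ drawn independently from $A$ and independent of the new experiment. A *rule* assigns to these locations, measurably, a procedure $\hat\Pi$. Thus (1) is required whatever the past locations are. The risk of the rule is $E\,R(\hat\Pi,A)$.

The *plug-in rule* uses $\Pi_{A_N}$, where $A_N$ is the empirical distribution of the past locations. No preliminary smoothing is needed, because Theorem 1 covers discrete priors. Put

$$\gamma=\frac q{2\beta+q},\qquad\Delta(v)=u_n\min\{1,\ v^{1-\gamma}(n/N)^\gamma\},\qquad N_n^*=n^{\frac{d(2\beta+q)}{2\beta(2\beta+d)}}.$$

**Theorem 3** *In the setting of Theorem 1, the following hold for all $n,N\ge1$.*

(1) *For every prior $A$, the plug-in rule has risk at most $C\{v+\Delta(v)\}$, where $v=R_n(A)$. If it is applied instead to approximations $\tilde\theta_j\in X$, independent of the new experiment and with $E|\tilde\theta_j-\theta_j|^q\le\eta^q$, its risk is at most $C\{v+\Delta(v)+\eta^q\}$.*

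(2) *For every rule and every $v\in[l_n,u_n]$, there is a prior $A$ with $R_n(A)\le Cv$ under which the rule has risk at least $c\Delta(v)$.*

(3) *Consequently,*

$$\inf_{\text{rules}}\ \sup_A\ \frac{E\,R(\hat\Pi,A)}{R_n(A)}\asymp1+\Big(\frac{N_n^*}N\Big)^\gamma,$$

*and the plug-in rule attains this order.*

*Proof.* We prove the first part for approximations, which includes the case $\eta=0$. Let $\tilde A_N$ be their empirical distribution, and put $V=N^{-1}\sum_j|\tilde\theta_j-\theta_j|^q$. Let $b$ and $\hat b$ be the functions $b_{\lambda_n}$ for $A$ and $\tilde A_N$, respectively. By Lemma 3, the risk is at most $C\,E\int\min(\hat b,h_n)^q\,dA$.

Applying (9) and Theorem 1 to $\tilde A_N$, and then Lemma 3 with $h=b$, we obtain

$$\int\hat b^q\,d\tilde A_N\le CR_n(\tilde A_N)\le C\int b^q\,d\tilde A_N.$$

Both $b$ and $\hat b$ are bandwidth functions, so it follows that $\int\hat b^q\,dA_N\le C(\int b^q\,dA_N+V)$. By (9) and Theorem 1 for $A$,

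$$E\int\hat b^q\,dA_N\le C(v+\eta^q). \tag{14}$$

The partition $\mathcal P(b)$ is not random. It satisfies $\sum_IA(I)s_I^q\le Cv$ and $\sum_Is_I^{-2\beta}\le Cn$. Call a cell *represented* if $A_N(I)\ge A(I)/2$. Since $\sup_I\hat b\le\inf_I\hat b+s_I$, a represented cell satisfies

$$\int_I\hat b^q\,dA\le2^q\Big\{2\int_I\hat b^q\,dA_N+A(I)s_I^q\Big\}.$$

By (14), the represented cells contribute at most $C(v+\eta^q)$ in expectation.

On the other cells we use $\min(\hat b,h_n)^q\le u_n$. Their expected total mass is at most one. By the inequalities of Chernoff and Hölder, and since $q(1-\gamma)=2\beta\gamma$, it is also at most

$$\begin{aligned}\sum_IA(I)e^{-NA(I)/8}&\le CN^{-\gamma}\sum_IA(I)^{1-\gamma}\\&\le CN^{-\gamma}\Big\{\sum_IA(I)s_I^q\Big\}^{1-\gamma}\Big\{\sum_Is_I^{-2\beta}\Big\}^{\gamma}\le Cv^{1-\gamma}(n/N)^\gamma.\end{aligned}$$

This proves the first part.

The second part uses the mass of unseen atoms, as in the species problem of Good [6]. Let $\mu=\Delta(v)/u_n$. Since $l_n^{1-\gamma}n^\gamma=1$ and $v\ge l_n$, we have $N\mu\ge N^{1-\gamma}\ge1$. Put $k=\lfloor N\mu\rfloor\ge N\mu/2$.

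For $y=(y_1,\dots,y_k)\in X^k$, let $A_y$ give mass $1/(2N)$ to each $y_j$ and the remaining mass to $y_0=0$. By (6) and the identity $q/(2\beta)=\gamma/(1-\gamma)$,

$$R_n(A_y)\le C\{l_n+\mu^{1/(1-\gamma)}(N/n)^{\gamma/(1-\gamma)}\}\le Cv\quad\text{for every }y.$$

Let $y_1,\dots,y_k$ be independent and uniform on $X$. Generate the past locations by drawing $N$ labels from $\{0,\dots,k\}$, with the above probabilities, independently of $y$. A given label $j\ge1$ is missed with probability $\{1-1/(2N)\}^N\ge1/2$.

Condition on a sequence of labels that misses $j$, and on all atoms other than $y_j$. Then $\hat\Pi$ is fixed and $y_j$ is still uniform. By (10), the conditional mean of $E_{m_{y_j}}(\operatorname{diam}\hat\Theta)^p$ is at least $cu_n$. The average over $y$ of $E\,R^0(\hat\Pi,A_y)$ is therefore at least

$$k\cdot\frac1{2N}\cdot\frac12\cdot cu_n\ge\frac c8\,\Delta(v).$$

Some $y$ attains at least this value, which proves the second part.

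For the third part, note that $u_n/l_n=(N_n^*)^\gamma$. For $v=R_n(A)$, the lower bound in (5) gives

$$\Delta(v)/v\le u_n\{n/(vN)\}^\gamma\le C(N_n^*/N)^\gamma,$$

so the upper bound follows from the first part. The ratio in the statement is never below one. The second part with $v=l_n$, for which $\Delta(l_n)=u_nN^{-\gamma}$, supplies the other term of the lower bound. □

By (5), errors of size $\eta\le n^{-1/(2\beta)}$ in the past locations do not change the order of the bound. This is much cruder than the precision of the resulting intervals.

The table gives the quantities of Theorem 3 for $d=1$. A second-order kernel, as in [7], exploits $\beta=3$, while the four derivatives assumed there correspond to $\beta=4$.

| $\beta$ | criterion | $u_n$ | $l_n$ | $N_n^*$ | $\gamma$ |
|---|---|---|---|---|---|
| 3 | length | $n^{-2/7}$ | $n^{-1/3}$ | $n^{4/21}$ | $1/4$ |
| 3 | squared length | $n^{-4/7}$ | $n^{-2/3}$ | $n^{5/21}$ | $2/5$ |
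| 4 | length | $n^{-1/3}$ | $n^{-3/8}$ | $n^{11/72}$ | $3/11$ |
| 4 | squared length | $n^{-2/3}$ | $n^{-3/4}$ | $n^{7/36}$ | $3/7$ |

## 4. Examples

Throughout this section $d=1$. We say that a design *follows* a density $f$ if every interval $J$ receives on average at most $n\int_Jf+1$ points. This covers both independent sampling and the quantile designs of [7].

**Example 1** *(A fixed prior with full support can improve the rate.)* Let the binary digits of $\theta$ be independent and equal to one with probability $\pi\in(0,1)$. Then $T(r)=\log_2\{\pi^r+(1-\pi)^r\}$. We claim that

$$R_n(A)\asymp n^{1-1/r_A},$$

with constants that also depend on $\pi$.

For $r=r_A$, equation (11) says that $w(I)^rs_I^{-2\beta}$ equals the sum of the same quantity over the two halves of $I$. Its sum over any finite dyadic partition is thus one, and (12) gives $S(\lambda)\le C\lambda^{-r}$.

Put $\omega=\min(\pi,1-\pi)2^{-2\beta-q}$. The maximal dyadic intervals with $w(I)<\lambda/\omega$ form a finite partition, and each has $w(I)\ge\lambda$. By (13), $S(\lambda)\ge(\omega/\lambda)^r$. Theorem 1 now proves the claim.

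For $\pi\ne1/2$ we have $T(r)<1-r$, so the rate is polynomially faster than $u_n$. For $\beta=3$, $p=1$ and $\pi=0.1$, the exponent is about $-0.305$, compared with $-2/7\approx-0.286$.

**Example 2** *(Every function of the prior density can miss the whole gain.)* Let $a_0$ be a smooth density supported on $[-1,1]$. For large $n$, let $A$ have the smooth positive density

$$a(x)=l_n+(1-l_n)\,n\,a_0\{n(x-1/2)\}.$$

Lemma 3 with $h(x)=|x-1/2|+n^{-1/(2\beta)}$ gives $R_n(A)\le Cl_n$.

Suppose that a design follows a density $f=\psi(a)$, for any function $\psi$. This includes all powers of $a$ and their mixtures with the uniform density. Outside $B(1/2,1/n)$, the density $f$ is constant and hence at most 2. For $\theta\in B(1/2,1/n)$ and $h=h_n$, the left side of (2) is at most

$$4nh_n+2+n(2/n)^2h_n^{-2}\le Ch_n^{-2\beta}.$$

By Lemma 1, every procedure with this design has risk at least $cu_n$, the order of the uniform design. It loses at least a factor of order $u_n/l_n$, which by (5) is the largest gain that any prior can offer.

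**Example 3** *(Smoothing the prior into a histogram does not remove the polynomial loss.)* For large $n$, put

$$h_-=n^{-1/(2\beta)},\qquad\Gamma=h_n/h_-,\qquad k=\lceil\Gamma^\beta\rceil,\qquad h_+=(k/n)^{1/(2\beta)},\qquad t=\Gamma^{1/(8\beta+4)}.$$

Then $k\asymp h_n^{-1/2}$ and $h_+\asymp h_-\Gamma^{1/2}$. Let $A$ spread the mass $\mu=k^{-q/(2\beta)}/2$ equally over $1/k,2/k,\dots,1$ and put the rest at $0$. By (6), $R_n(A)\le Cl_n$.

Divide $[0,1]$ into equal bins of any width $\delta$. Let the design follow a density $f$ that is constant on each bin and takes a common value on all bins of prior mass zero. Every density that is a function of the histogram of $A$ has this form. We claim that every procedure with such a design has risk at least $ct^ql_n$, where $t=n^{1/\{8\beta(2\beta+1)^2\}}$.

If $\delta\ge h_-\Gamma^{1/4}$, take $\theta=0$ and $h=th_-$. We have $f\le1/\delta$ and $nh/\delta\le h^{-2\beta}$. Lemma 1 applies, and $A(\{0\})\ge1/2$ gives the claim.

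If $\delta<h_-\Gamma^{1/4}$, the atoms lie in distinct bins whose total length tends to zero, so $f\le2$ on the other bins. At least $k/2$ of the atoms $j/k$, $j\ge1$, lie in bins that receive on average at most $2n/k$ points. Let $\theta$ be such an atom and $h=th_+\le h_n$. The ball $B(\theta,h)$ meets no bin containing another atom, so the left side of (2) is at most

$$4nh+2+\frac{2n}k\cdot\frac{\delta^2}{h^2}\le C(1+t^{2\beta-2}\Gamma^{-1/2})h^{-2\beta}\le Ch^{-2\beta}.$$

By Lemma 1, the risk is at least $c\mu(th_+)^q=ct^ql_n/2$.

The priors in Examples 2 and 3 depend on $n$. These examples do not contradict [7], where the prior is fixed as $n\to\infty$. They show that power designs, even after binning, are not order optimal uniformly in the prior, whereas the design (8) is.

## 5. Conclusion

In the Gaussian model with a single nondegenerate peak of known smoothness $\beta>2$, the best risk of any non-sequential design under any prior is of order $n\lambda_n$. The density (8) attains this order, and it keeps the usual worst-case rate if the prior is wrong. The constant gain found in [7] becomes a power of $n$ for suitable singular or concentrated priors. To match the known-prior risk within a constant factor for all priors, order $N_n^*$ past locations are necessary and sufficient.

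We have not identified sharp constants, and our procedures use $\beta$, $L$ and $\sigma$. For a general fixed prior, Theorem 2 gives only the upper limit of the exponent, although Theorem 1 determines the order at every sample size.
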